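\documentclass[reqno]{amsart}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\renewcommand{\tilde}{\widetilde}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Martingales of Bessel processes and multiplicative chaos]{Zeros of martingales associated with multivariate Bessel processes, and multiplicative chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

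\begin{document}

\begin{abstract}
By a result of Kornyik, Voit, and Woerner, the heat operator turns the characteristic polynomial of a Bessel process of type $A_{N-1}$ (Dyson Brownian motion) into a polynomial-valued martingale. We find the microscopic bulk limit of this polynomial as $N\to\infty$, for all multiplicities $\beta\ge1$ and all starting points whose rescaled empirical measures converge. Up to a random constant and a zero-free factor, the limit is the Bargmann transform of a white noise whose intensity is a Gaussian multiplicative chaos with parameter $\sqrt{2/\beta}$. For the Gaussian unitary ensemble, where $\beta=1$, this chaos is critical. Near non-real bulk points, the zeros converge to a stationary point process which depends only on $\beta$. Its density in a vertical strip is random. It thus differs from the Ginibre process and from the zeros of the Gaussian entire function, and it accounts for the bands which Hall and Ho saw in simulations of their heat flow conjecture.
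\end{abstract}

\maketitle

\section{Introduction}

Bessel processes of type $A_{N-1}$ describe $N$ Brownian particles on the line with logarithmic repulsion. They depend on a multiplicity $\beta>0$, take values in the chamber $\{x\in\R^N:\ x_1\ge\ldots\ge x_N\}$, are reflected at its boundary, and have the generator
\begin{equation}\label{generator}
\Delta_\beta=\frac12\Delta+\beta\sum_{j<k}\frac{\partial_j-\partial_k}{x_j-x_k}.
\end{equation}
After division by $\sqrt\beta$, such a process is the unique strong solution of
\begin{equation}\label{SDE}
d\tilde X_{t,j}=\frac1{\sqrt\beta}\,dB_{t,j}+\sum_{k:k\ne j}\frac{dt}{\tilde X_{t,j}-\tilde X_{t,k}}\qquad(j=1,\ldots,N)
\end{equation}
for any given starting point; see Theorem 1.1 of \cite{KVW} and the references there. If $\tilde X_0=0$, then the density of $\tilde X_1$ is proportional to $e^{-\beta\|x\|^2/2}\prod_{j<k}(x_j-x_k)^{2\beta}$. Thus the Dyson index is $2\beta$, and $\beta=1,2$ correspond to the Gaussian unitary and symplectic ensembles.

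Kornyik, Voit, and Woerner \cite{KVW} proved that, with the elementary symmetric polynomials $e_k$, the functions
$$f_{N,k}(x,t):=\sum_{l=0}^{\lfloor k/2\rfloor}\frac{(N-k+2l)!}{2^l\,l!\,(N-k)!}\,t^l\,e_{k-2l}(x)$$
yield martingales $(f_{N,k}(\tilde X_t,t))_{t\ge0}$ for every $\beta$. These martingales are the coefficients of a single polynomial:
\begin{equation}\label{mart}
\sum_{k=0}^N(-1)^kf_{N,k}(\tilde X_t,t)\,y^{N-k}=e^{t\partial^2/2}P_t(y),\qquad P_t(y):=\prod_{j=1}^N(y-\tilde X_{t,j}).
\end{equation}
In \cite{KVW} they are used to compute $\E P_t(y)$, which extends formulas from \cite{DG,FG}. These expectations do not depend on $\beta$. One is then led to ask for the distribution of the martingales for large $N$, and for the role of $\beta$ in it.

The same polynomials occur in the heat flow conjecture of Hall and Ho. For $\beta=1$, $\tilde X_0=0$, and $\tau\in]0,2[$, Conjecture 2.4 of \cite{HH} states that the zeros of $e^{\tau\partial^2/2}P_1$, divided by $\sqrt N$, become uniformly distributed in the ellipse with semi-axes $2-\tau$ and $\tau$. For $\tau=1$ this is the circular law for (\ref{mart}). Hall and Ho also noticed that the zeros in their simulation form vertical bands, unlike the eigenvalues of a Ginibre matrix; see Figure 7 there. Several forms of the heat flow conjecture have since been proved: for independent coefficients \cite{HHJK1}, for Gaussian matrices \cite{As}, for independent zeros \cite{Ja}, and for limiting zero distributions with a Lipschitz Cauchy transform \cite{HV}. These results concern the empirical measure of the zeros. On the scale of individual zeros, the heat flow is known to preserve the Gaussian entire function up to elementary transformations \cite{HHJK2}. For characteristic polynomials we know of no limit theorem on this scale, and of no conjectured limit.

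In this paper we prove such a theorem for $\beta\ge1$, $\tau\in]0,2[$, and all starting points for which the empirical measures of $\tilde X_0/\sqrt N$ converge. Near each bulk point, and up to a random constant and a zero-free factor, $e^{\tau\partial^2/2}P_1$ converges in distribution to
$$w\mapsto\int_\R e^{w\xi-\xi^2/4}\,W(d\xi).$$
Here $W$ is a white noise whose intensity is a Gaussian multiplicative chaos with parameter $\sqrt{2/\beta}$. The noise is complex at non-real points and real at real points. The precise statement is Theorem \ref{main}. The bands are the trace of the chaos; see Proposition \ref{bands}. In the unitary case of Hall and Ho the chaos is critical. We do not treat $\beta<1$, where it would be supercritical.

Gaussian limits with a chaos as variance are known for complex multiplicative chaos \cite{LRV,La1,La2}, for the coefficients of the holomorphic multiplicative chaos, and for secular coefficients of sublinear index of circular ensembles \cite{NPS,NPSV,AN}. From \cite{La1,La2,NPS} we take the idea of identifying the bracket of a martingale with a chaos. Relations between characteristic polynomials, logarithmically correlated fields, and chaos are studied in \cite{BWW,BF,LP}, among many others. Our use of characteristics follows \cite{HL,BF}. These methods describe $P_1$ at some distance from the real axis, whereas $e^{\tau\partial^2/2}P_1$ is determined by the oscillations of $P_1$ between neighboring particles. We bridge this gap with Bessel processes of two and four particles and multiplicity $1/\beta$, using a dynamical form of the duality in \cite{De}.

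Section 2 introduces the limit functions, and Section 3 states the limit theorem. Sections 4--6 contain the duality, a Gaussian approximation, and a law of large numbers. The proof is completed in Section 7.

We close with the facts on multiplicative chaos which we need. For part (1) see \cite{Be} if $\gamma<\sqrt2$, and \cite{DRSV1,DRSV2,JSW} or Section 2 of \cite{Po} if $\gamma=\sqrt2$. Part (2) follows from Theorem 1.1 of \cite{JS}.

\begin{theorem}\label{GMC}
Let $\phi$ be a centered Gaussian field on $\R$ whose covariance is the sum of $-\log|\xi-\xi'|$ and a smooth function. Let $\phi_\eps$ be its convolution with a smooth, compactly supported mollifier of width $\eps$. Let $0<\gamma\le\sqrt2$, and put $c_\eps:=1$ for $\gamma<\sqrt2$ and $c_\eps:=|\log\eps|^{1/2}$ for $\gamma=\sqrt2$. Then, on each compact interval and for $\eps\to0$:
\begin{enumerate}
\item The measures $c_\eps\exp(\gamma\phi_\eps(\xi)-\frac{\gamma^2}2\Var\phi_\eps(\xi))\,d\xi$ converge weakly in probability. The limit, called the chaos of $\phi$, a.s.\ has full support and no atoms.
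\item The same limit is obtained in distribution if the $\phi_\eps$ are replaced by other smooth centered Gaussian processes, provided that the difference of the covariances is uniformly bounded and tends to $0$ uniformly outside each neighborhood of the diagonal.
\end{enumerate}
\end{theorem}

\section{The limit functions}

From now on we fix
$$\beta\ge1,\qquad\theta:=1/\beta,\qquad\gamma:=\sqrt{2\theta}.$$
With independent standard complex Gaussian variables $\mathcal N_k$, define
\begin{equation}\label{phi}
\phi(z):=\sqrt2\,\Re\sum_{k\ge1}\frac{\mathcal N_k}{\sqrt k}\Bigl(\frac{z-i}{z+i}\Bigr)^k\qquad(\Im z>0).
\end{equation}
Its covariance is $\log\frac{|z+i||z'+i|}{2|z-\bar z'|}$. For $z,z'$ in the upper half plane we have
$$\int_\R\frac{da}{(z-a)(\bar z'-a)}=\frac{2\pi i}{z-\bar z'},\qquad\int_\R\frac{da}{(z-a)(z'-a)}=0.$$
Hence, for any $\ell>0$, the process $\phi$ can also be realized as
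\begin{equation}\label{phi-noise}
\phi(z/\ell)=\sqrt{\frac2\pi}\,\Re\iint\Bigl(\frac1{z+is-a}-\frac1{i\ell+is-a}\Bigr)\mathcal W(ds,da)
\end{equation}
with a real white noise $\mathcal W$ on $]0,\infty[\times\R$.

The boundary values of $\phi$ form a field as in Theorem \ref{GMC}. Let $\mu$ be its chaos, multiplied by the function $((1+\xi^2)/4)^\theta$. By Theorem \ref{GMC}(2), $\mu$ is the vague limit in distribution of the measures with the densities
$$D_\eps(\xi):=c_\eps\,\eps^\theta\,e^{\gamma\phi(\xi+i\eps)}.$$
The next lemma controls their tails and their high peaks by a standard barrier argument.

\begin{lemma}\label{chaos}
The following statements hold for $\eps\to0$.
\begin{enumerate}
\item The variables $\int e^{-\xi^2/4}D_\eps\,d\xi$ are tight, and $\int e^{-\xi^2/4}d\mu<\infty$ a.s.
\item $\int e^{\lambda\xi-\xi^2/2}D_\eps\,d\xi\to\int e^{\lambda\xi-\xi^2/2}d\mu$ in distribution, jointly for finitely many $\lambda\in\C$.
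\item For $\lambda>0$, the integral of $e^{\lambda|\xi|-\xi^2/2}D_\eps$ over $\{D_\eps>\eps^{-1}\exp(-|\log\eps|^{1/4})\}$ tends to $0$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n:=|\log\eps|$. We use (\ref{phi-noise}) with $\ell=1$ and shift $s$ by $\eps$. This gives $\phi(\xi+i\eps)=\phi_n(\xi)+\chi(\xi)$, where
$$\phi_j(\xi):=\sqrt{\frac2\pi}\,\Re\iint_{e^{-j}<s<1}\frac{\mathcal W(ds,da)}{\xi+is-a}\qquad(0\le j\le n),$$
and where $\chi$ is a smooth centered Gaussian process with $\Var\chi(0)\le C$ and $\Var\chi'(\xi)\le C$. In particular, $\sup_\xi|\chi(\xi)|(1+|\xi|)^{-3/2}$ is bounded in $L^1$.

Put $D:=c_\eps e^{\gamma\phi_n-\theta n}$. In view of the bound on $\chi$ and the vague convergence, it suffices to prove that
\begin{equation}\label{reduced}
\int e^{-\xi^2/8}D\,d\xi\ \text{ is tight},\qquad\int_0^1D\,\mathbf 1_{\{\log D>n-2n^{1/4}\}}\,d\xi\to0\ \text{ in probability}.
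\end{equation}
The processes $\phi_j$ are stationary in $\xi$, and $j\mapsto\phi_j(\xi)$ is a Brownian motion. Under the weight $e^{\gamma\phi_n(\xi)-\theta n}$, the process $\mathsf B_j:=\phi_j(\xi)-\gamma j$ is a Brownian motion. Moreover, $\log D(\xi)=\log c_\eps+\gamma\mathsf B_n+\theta n$. For $\theta<1$, (\ref{reduced}) thus follows by taking expectations.

Let $\theta=1$. By stationarity, $\phi_j'(\xi)$ is independent of $\phi_j(\xi)$, and its variance is at most $e^{2j}$. Therefore
$$\E\sup_{[k,k+1]}e^{\sqrt2\phi_j}\le\E\int_k^{k+1}(1+\sqrt2|\phi_j'|)e^{\sqrt2\phi_j}\,d\xi\le Ce^{2j}.$$
For $a\ge1$ let $\mathcal B_{k,a}$ be the event that $\phi_j\le\sqrt2j+a+2\log j$ on $[k,k+1]$ for $j=1,\ldots,\lfloor n\rfloor$ and for $j=n$. By Markov's inequality, $\Pp(\mathcal B_{k,a}^c)\le Ce^{-a}$. We now use the ballot estimate
$$\Pp(\mathsf B_j\le a+2\log j\ \text{ for }j=1,\ldots,m)\le Ca/\sqrt m;$$
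see Probability Result 1 of \cite{Ha}. It gives $\E(\int_k^{k+1}D\,d\xi;\mathcal B_{k,a})\le Ca$. Applying this with $a+|k|$ on $[k,k+1]$ for all $k\in\mathbb Z$, we obtain the tightness.

For the second integral in (\ref{reduced}), restricted to $\mathcal B_{0,a}$, we have for large $n$ the additional constraint $-2n^{1/4}\le\mathsf B_n\le a+2\log n$. We use the ballot estimate up to time $n/2$ and the bound $C/\sqrt n$ for the density of $\mathsf B_n-\mathsf B_{n/2}$. The expectation is then at most $Ca(a+n^{1/4})/\sqrt n$, which tends to $0$.
\end{proof}

Conditionally on $\mu$, let $W$ be a complex white noise with intensity $\mu$. By Lemma \ref{chaos}(1),
\begin{equation}\label{Phi}
\Phi_\beta(w):=\int_\R e^{w\xi-\xi^2/4}\,W(d\xi)
\end{equation}
is an entire function, and $\Phi_\beta(0)\ne0$ a.s. Given $\mu$, it is centered Gaussian with
$$\E\bigl(\Phi_\beta(w)\overline{\Phi_\beta(w')}\mid\mu\bigr)=\int e^{(w+\bar w')\xi-\xi^2/2}\,d\mu,\qquad\E\bigl(\Phi_\beta(w)\Phi_\beta(w')\mid\mu\bigr)=0.$$
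We write $\Phi_\beta^\R$ for the function (\ref{Phi}) with a real white noise of intensity $\mu$. Let $\mathcal Z_\beta$ and $\mathcal Z_\beta^\R$ be the point processes of the zeros of these two functions.

For $a\in\R$, let $\mu^a$ be the probability measure proportional to $e^{-(\xi-2a)^2/2}\mu(d\xi)$, and let $V(a)$ be its variance. The function $V$ describes the bands.

\begin{proposition}\label{bands}
The process $\mathcal Z_\beta$ is invariant under all translations of $\C$ and has intensity $1/\pi$. For $a_1<a_2$, almost surely,
\begin{equation}\label{strip}
\lim_{R\to\infty}\frac1R\,\mathcal Z_\beta\bigl([a_1,a_2]+i[0,R]\bigr)=\frac1\pi\int_{a_1}^{a_2}V(a)\,da.
\end{equation}
This limit has mean $(a_2-a_1)/\pi$ and takes arbitrarily small values with positive probability. In particular, it is not deterministic.
\end{proposition}

\begin{proof}
The translation by $iy$ replaces $W$ by $e^{iy\xi}W$. Given $\mu$, this is a measure preserving Gaussian flow. It is ergodic because $\mu$ has no atoms; compare \cite{Fe}. By the Edelman--Kostlan formula (Section 2.4 of \cite{HKPV}), the conditional intensity of the zeros is
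$$\frac1{4\pi}\Delta_w\log\int e^{2\xi\Re w-\xi^2/2}\,d\mu=\frac{V(\Re w)}\pi.$$
The ergodic theorem now gives (\ref{strip}).

By (\ref{phi-noise}), $\phi(\cdot+2a)-\phi(i+2a)$ has the law of $\phi$. By Lemma \ref{chaos}(2), the law of $\mu^a(2a+\cdot)$ is thus independent of $a$. As
$$\Phi_\beta(w+a)=e^{2aw+a^2}\int e^{w\xi-\xi^2/4}\,W(2a+d\xi),$$
the horizontal invariance follows. Next let $U(a)$ be the mean of $\mu^a(2a+\cdot)$. Then $U'=2V-2$, so $U(a_2)-U(a_1)$ is bounded below, and it is a difference of two identically distributed variables. Truncating both, we see by Fatou's lemma that it is integrable, and then by dominated convergence that its mean is $0$. This proves the statements on the mean and the intensity.

Finally, let $f\ge0$ be smooth and compactly supported with its unique maximum at $0$. By (\ref{phi}), $f$ differs by a constant from an element of the Cameron--Martin space of the boundary field. Hence, for $k\in\mathbb N$, the laws of $e^{kf}\mu$ and $\mu$, taken modulo constant factors, are equivalent. As $\mu$ has full support, the right hand side of (\ref{strip}), computed for $e^{kf}\mu$, tends to $0$ a.s.\ for $k\to\infty$. This proves the remaining claim.
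\end{proof}

\section{The limit theorem}

We consider solutions of (\ref{SDE}) with deterministic starting points such that
\begin{equation}\label{ass1}
\nu_N:=\frac1N\sum_{j=1}^N\delta_{\tilde X_{0,j}/\sqrt N}\quad\text{converges weakly to a probability measure }\nu\text{ on }\R.
\end{equation}
By Brownian scaling it is no restriction to study the time $t=1$. We fix $\tau\in]0,2[$ and $p,b\in\R$ with the bulk condition
\begin{equation}\label{ass2}
\int\frac{\nu(da)}{(p-a)^2+b^2}>1,
\end{equation}
where the value $\infty$ is allowed. The points $p+ib$ with (\ref{ass2}) form a domain which goes back to \cite{Bi}. Its closure supports the Brown measure of the sum of a self-adjoint element with law $\nu$ and a free circular element \cite{HZ}.

Let $q>|b|$ be the solution of $\int((p-a)^2+q^2)^{-1}\nu(da)=1$, and let $G(\zeta):=\int(\zeta-a)^{-1}\nu(da)$. Then $\Im G(p+iq)=-q$, $|G'(p+iq)|\le1$, and
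\begin{equation}\label{nondeg}
\Re\bigl(1+G'(p+iq)\bigr)=\int\frac{2q^2\,\nu(da)}{|p+iq-a|^4}>0.
\end{equation}
We define $g\in\R$ and $\alpha>0$ by
$$g:=\Re G(p+iq),\qquad\alpha^2:=2\tau-2\tau^2\,\Re\frac{G'(p+iq)}{1+G'(p+iq)}\ \ge\ \tau(2-\tau).$$
For large $N$, the same definitions with $\nu_N$ give $G_N$, $q_N\to q$, $g_N\to g$, and $\alpha_N\to\alpha$. We put
$$u_N:=p+(1-\tau)g_N+i\tau b,\qquad h_N(w):=i\tau b\sqrt N+\alpha w.$$
For the martingales (\ref{mart}) we have $\tau=1$ and $u_N=p+ib$.

\begin{theorem}\label{main}
Let $\beta\ge1$ and $\tau\in]0,2[$, and assume (\ref{ass1}) and (\ref{ass2}). Then there are random variables $R_N>0$ such that the entire functions
$$w\mapsto R_N\exp\Bigl(\frac{h_N(w)^2}{2\tau}-\sqrt Ng_Nh_N(w)\Bigr)\cdot\bigl(e^{\tau\partial^2/2}P_1\bigr)\bigl(\sqrt Nu_N+\alpha w\bigr)$$
converge in distribution, with respect to locally uniform convergence, to $\Phi_\beta$ if $b\ne0$ and to $\Phi_\beta^\R$ if $b=0$. The point processes of their zeros converge vaguely in distribution to $\mathcal Z_\beta$ and $\mathcal Z_\beta^\R$ respectively.
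\end{theorem}

For $\tilde X_0=0$, condition (\ref{ass2}) reads $p^2+b^2<1$, and we have $g_N=p$ and $\alpha^2=\tau(2-\tau)$. This leads to the following result, which for $\beta=1$ is the setting of Hall and Ho.

\begin{corollary}
Let $\beta\ge1$, $\tilde X_0=0$, and $\tau\in]0,2[$. Let $u\in\C$ satisfy $(\Re u)^2/(2-\tau)^2+(\Im u)^2/\tau^2<1$. Then the zeros of
$$w\mapsto\bigl(e^{\tau\partial^2/2}P_1\bigr)\bigl(\sqrt Nu+\sqrt{\tau(2-\tau)}\,w\bigr)$$
converge in distribution to $\mathcal Z_\beta$ for $u\notin\R$, and to $\mathcal Z_\beta^\R$ for $u\in\R$.
\end{corollary}

For $\tau=1$ and $u=0$ we may compare Taylor coefficients. Define Hermite polynomials by $e^{w\xi-w^2/2}=\sum_j\mathit{He}_j(\xi)w^j/j!$.

\begin{corollary}
Let $\beta\ge1$ and $\tilde X_0=0$. There are random variables $R_N>0$ such that, in the sense of finite-dimensional distributions,
$$\Bigl((-1)^{N-j}j!\,R_N\,f_{N,N-j}(\tilde X_1,1)\Bigr)_{j\ge0}\longrightarrow\Bigl(\int \mathit{He}_j(\xi)e^{-\xi^2/4}\,W(d\xi)\Bigr)_{j\ge0},$$
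where $W$ is a real white noise with intensity $\mu$.
\end{corollary}

\begin{remark}
If $\mu$ is replaced by the Lebesgue measure, then $e^{-w^2/2}\Phi_\beta(w)$ becomes a multiple of the Gaussian entire function. For the zeros of that function, and for the Ginibre process, the limit in (\ref{strip}) is deterministic. By Proposition \ref{bands}, $\mathcal Z_\beta$ differs from both for every $\beta\in[1,\infty[$.
\end{remark}

\section{Dual Bessel processes}

In Sections 4--7 we work under the assumptions of Theorem \ref{main}, and $N$ is large. Constants $C,c>0$ may depend on the data of the theorem and on parameters which are declared to be fixed, but not on $N$. Put
$$T:=Nq_N^2,\qquad\kappa:=g_N/q_N,\qquad\omega:=b/q_N,\qquad\ell:=\tau\sqrt T/\alpha_N,$$
$$K:=(\log T)^2,\qquad L:=K^5,\qquad t_0:=T-L.$$
Then $T$ is of order $N$, and $\omega$ converges to a limit in $]-1,1[$.

We pass to a moving frame in which the particles near $0$ have density about $1/\pi$ at time $T$, namely
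$$X_{t,j}:=\sqrt T\,(\tilde X_{t/T,j}-\sqrt Np)-\kappa t.$$
This process satisfies (\ref{SDE}) with the additional drift $-\kappa$ and a new Brownian motion. We call the latter $B$ again and denote its filtration by $(\F_t)$. Let
$$\Psi_t(z):=C_Ne^{-\kappa z-\kappa^2t/2}\prod_{j=1}^N(z-X_{t,j}),\qquad S_t:=\Psi_t'/\Psi_t,$$
where $C_N>0$ is determined by $|\Psi_0(iT)|=e^{T/2}$. For $\Im z>0$,
\begin{equation}\label{ward}
-\frac{\Im S_t(z)}{\Im z}=\sum_j\frac1{|z-X_{t,j}|^2},
\end{equation}
and this expression decreases in $\Im z$. The functions
$$\sigma(\zeta):=S_0(T\zeta)=q_N^{-1}G_N(p+q_N\zeta)-\kappa$$
converge locally uniformly on the upper half plane. By (\ref{nondeg}) and our definitions,
\begin{equation}\label{sigma}
\sigma(i)=-i,\qquad\Re(1+\sigma'(i))\ge c,\qquad\frac1T\Re\frac{\sigma'(i)}{1+\sigma'(i)}=\frac1{\tau T}-\frac1{2\ell^2}.
\end{equation}
As $\Psi_t(z)$ is affine in each particle, It\^o's formula gives
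\begin{equation}\label{SPDE}
d\Psi_t(z)=-\frac12\Psi_t''(z)\,dt-\sqrt\theta\sum_j\frac{\Psi_t(z)}{z-X_{t,j}}\,dB_{t,j}.
\end{equation}
This is Lemma 2.1 of \cite{KVW} in terms of generating functions. By partial fractions,
\begin{equation}\label{bezout}
\sum_j\frac{\Psi_t(z)\Psi_t(z')}{(z-X_{t,j})(z'-X_{t,j})}=\frac{\Psi_t'(z)\Psi_t(z')-\Psi_t(z)\Psi_t'(z')}{z'-z}.
\end{equation}

Let $Y$ be an independent Bessel process of type $A_{m-1}$ with multiplicity $\theta$. We write $\mathbf E_y$ for the expectation over $Y$ alone, with start in $y$. The next lemma is a form of the duality $\beta\leftrightarrow1/\beta$ of \cite{De}.

\begin{lemma}\label{duality}
For $x\in\R$, $y_1\ge\ldots\ge y_m$, and $s,t\ge0$,
$$\E\Bigl(\prod_{k=1}^m\Psi_{t+s}(x+iy_k)\Bigm|\F_t\Bigr)=\mathbf E_y\prod_{k=1}^m\Psi_t(x+iY_{s,k}).$$
\end{lemma}

\begin{proof}
Consider the functions of $y$ which are products of $e^{-i\kappa\sum_ky_k}$ and a symmetric polynomial of degree at most $mN$. They form a finite-dimensional space which is invariant under the generator $\Delta_\theta$ of $Y$. It contains $\Pi_t(y):=\prod_k\Psi_t(x+iy_k)$. By (\ref{SPDE}), (\ref{bezout}), and $\partial_z=-i\partial_y$, the drift of $\Pi_t$ is $\Delta_\theta\Pi_t$. Since $X$ and $Y$ have moments of all orders, locally uniformly in time, the stochastic integrals involved are martingales. Thus the left hand side equals $e^{s\Delta_\theta}\Pi_t(y)$. By Dynkin's formula, so does the right hand side.
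\end{proof}

The process $\|Y\|$ is a classical Bessel process of dimension $d=m+\theta m(m-1)\le m^2$. Therefore
\begin{equation}\label{laplace}
\mathbf E_y\,e^{\|Y_s\|^2/(2v)}=\Bigl(\frac v{v-s}\Bigr)^{d/2}e^{\|y\|^2/(2(v-s))}\qquad(0\le s<v).
\end{equation}
Taking starting points of the form $(y,-y)$ and $(y,y,-y,-y)$, we obtain:

\begin{corollary}\label{majorant}
Let $x\in\R$, $0\le s<v$, and $m\in\{2,4\}$, and let $A$ be $\F_t$-measurable. On the event that $|\Psi_t(x+iy)|\le Ae^{y^2/(2v)}$ for all $y\in\R$, we have
$$\E\bigl(|\Psi_{t+s}(x+iy)|^m\mid\F_t\bigr)^{1/m}\le A\Bigl(\frac v{v-s}\Bigr)^2e^{y^2/(2(v-s))}\qquad(y\in\R).$$
\end{corollary}

For times $t=T-s$ with $0\le s\le K$, we put
$$t':=\tau T-s,\qquad\psi_t(z):=\Psi_t(z)\,e^{-z^2/(2t')}.$$
The following rough bound will be used for tails.

\begin{lemma}\label{tail}
For fixed $r\in\R$ and all $s\in[0,K]$, $x\in\R$,
$$\bigl(\E|\psi_{T-s}(x+ir)|^2\bigr)^{1/2}\le CT^2e^{-s/2-cx^2/\ell^2}.$$
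\end{lemma}

\begin{proof}
Let $t:=T-s$ and $v:=t+1$. By (\ref{sigma}), the function $y\mapsto-\Im\sigma(iy)/y$ has the value $1$ and a derivative $\le-c$ at $y=1$. By (\ref{ward}) we thus find $y_0=T+O(K)$ with $\sum_j|iy_0-X_{0,j}|^{-2}=1/v$. Between $iT$ and $iy_0$ we have $S_0=-i+O(K/T)$, and so $\log|\Psi_0(iy_0)|=y_0-T/2+o(1)$. We apply $\log a\le a-1$ to the ratios $|z-X_{0,j}|^2/|iy_0-X_{0,j}|^2$ and get, for all $z\in\C$,
\begin{align*}
\log|\Psi_0(z)|&\le\log|\Psi_0(iy_0)|+\frac{|z|^2-y_0^2}{2v}+\Re z\cdot\Re S_0(iy_0)\\
&\le C-\frac s2+\frac{|z|^2}{2v}+\frac{CK|\Re z|}T.
\end{align*}
Here we used $y_0-y_0^2/(2v)\le v/2$.

For $\lambda\in\R$, the process $e^{-\lambda z-\lambda^2u/2}\Psi_u(z+\lambda u)$, $u\ge0$, has the same form as $\Psi$, with $\kappa+\lambda$ in place of $\kappa$. We apply Corollary \ref{majorant} to it between the times $0$ and $t$, on the line $\Re z=x/2$ and with $\lambda=x/(2t)$. This yields
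$$\bigl(\E|\Psi_t(x+ir)|^2\bigr)^{1/2}\le CT^2\exp\Bigl(-\frac s2+\frac{x^2}{8v}+\frac{x^2}{8t}+\frac{CK|x|}T\Bigr).$$
As $1/4<1/(2\tau)$, the lemma follows.
\end{proof}

\section{A Gaussian approximation}

By (\ref{sigma}) there is a closed disc $\mathcal D$ around $i$, independent of $N$, on which $\Re(1+\sigma')\ge c$ and $1/2\le-\Im\sigma\le2$. For $\zeta\in\mathcal D$ and $t\in[0,T]$ we consider the characteristics
$$z_t=z_t(\zeta):=T\zeta+t\sigma(\zeta),\qquad\eta_t:=\Im z_t,$$
and, as long as $\eta_t>0$, the errors $E_t=E_t(\zeta):=S_t(z_t)-\sigma(\zeta)$. We have $z_t(i)=i(T-t)$ and $\Re\partial_\zeta z_t\ge cT$. Hence $|z_t(\zeta)-z_t(\zeta')|\ge cT|\zeta-\zeta'|$, and $z_t(\mathcal D)$ contains a disc of radius $cT$ around $i(T-t)$. From (\ref{SPDE}) and It\^o's formula we get
\begin{align}
d\log\Psi_t(z_t)&=dm_t+\tfrac12\bigl(\sigma(\zeta)^2-E_t^2+(\theta-1)S_t'(z_t)\bigr)dt,\label{dlog}\\
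dE_t&=\sqrt\theta\sum_j\frac{dB_{t,j}}{(z_t-X_{t,j})^2}+\Bigl(\frac{\theta-1}2S_t''(z_t)-E_tS_t'(z_t)\Bigr)dt,\label{dE}
\end{align}
where
$$m_t=m_t(\zeta):=-\sqrt\theta\sum_j\int_0^t\frac{dB_{u,j}}{z_u-X_{u,j}}.$$
We first need a local law of the type proved in \cite{HL}. We include the short proof for our setting.

\begin{lemma}\label{local}
Let $\mathcal E_N$ be the event that $|E_t(\zeta)|\le2K/\eta_t$ for all $\zeta\in\mathcal D$ and $t\le T$ with $\eta_t\ge K^2$. Then $\Pp(\mathcal E_N)\to1$.
\end{lemma}

\begin{proof}
Fix $\zeta$ and put $V_t:=\eta_tE_t$, so that $V_0=0$. We stop when $|V_t|=K$ or $\eta_t=K^2/2$. Until then $|\Im S_t(z_t)|\le3$. By (\ref{ward}), we have $|S_t'(z_t)|\le|\Im S_t(z_t)|/\eta_t$, $|S_t''(z_t)|\le6/\eta_t^2$, and $\sum_j|z_t-X_{t,j}|^{-4}\le3/\eta_t^3$. As $\dot\eta_t=-|\Im\sigma(\zeta)|$, the first bound gives
$$\Re\bigl(\dot\eta_t/\eta_t-S_t'(z_t)\bigr)\le|E_t|/\eta_t\le K/\eta_t^2.$$
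By (\ref{dE}), the drift of $|V_t|^2$ is therefore at most $2K^3/\eta_t^2+CK/\eta_t$, and the bracket of its martingale part grows at a rate of at most $CK^2/\eta_t$. The time integrals of these bounds are at most $CK\log T\le K^2/2$ and $CK^2\log T$. By the exponential martingale inequality, $|V_t|$ reaches $K$ with probability at most $\exp(-c(\log T)^3)$.

We now take a union bound over a grid in $\mathcal D$ of mesh $T^{-5}$. This suffices, because $|\partial_\zeta E_t|\le CT^2$ for $\eta_t\ge1$.
\end{proof}

We note three consequences which hold on $\mathcal E_N$. First, inverting $z_t$, we see that
\begin{equation}\label{flat}
|S_t(z)+i|\le\frac{2K}{\Im z}+CT^{-1/4}\qquad(T-t\le T^{3/4},\ |z|\le2T^{3/4},\ \Im z\ge K^2).
\end{equation}
Second, let $\zeta=i+o(1)$ and $\eta_t\ge L$. Cauchy's estimate for $E_t$ on a disc of radius $c\eta_t/T$ gives
\begin{equation}\label{deriv}
S_t'(z_t)=\frac{\sigma'(\zeta)}{T+t\sigma'(\zeta)}+O(K/\eta_t^2).
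\end{equation}
Third, let $U$ be the multiple of $K^4$ closest to $T^{3/4}$, and divide $[-U,U[$ into half-open intervals $I$ of length $K^4$. The number $n_I(t)$ of particles in $I$ then satisfies
\begin{equation}\label{count}
n_I(t)=\frac{|I|}\pi\bigl(1+O(1/K)\bigr)\qquad(T-t\le T^{3/4}).
\end{equation}
Indeed, by (\ref{flat}) this formula holds for $-\pi^{-1}\int_I\Im S_t(x+iK^2)\,dx$. A particle at distance $d$ from the endpoints of $I$ contributes at most $\min(1,K^2/d,K^6/d^2)$ to the difference between this integral and $n_I(t)$. By (\ref{ward}) and (\ref{flat}), there are $O(r)$ particles with $d\le r$ for $K^2\le r\le K^4$, and the sum of $d^{-2}$ over the particles with $d>K^4$ is $O(K^{-4})$. The difference is thus $O(K^2\log K)$.

We can now describe the function
$$A(x):=|\Psi_{t_0}(x+iL)|\,e^{-L/2}.$$

\begin{proposition}\label{coupling}
Let $\eps:=L/\ell$. There are $\F_{t_0}$-measurable variables $\Xi_N>0$ with $\Pp(\Xi_N\ge1/T)\to1$ and, for each $N$, a copy of $\phi$ on an extension of the probability space, such that
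$$\sup_{|\xi|\le K}\Bigl|\log\frac{A(\ell\xi)^2}{\Xi_N}-\frac{\ell^2\xi^2}{\tau T}+\frac{\xi^2}2-\gamma\phi(\xi+i\eps)\Bigr|\longrightarrow0\quad\text{in probability.}$$
\end{proposition}

\begin{proof}
For $|x|\le K\ell$ let $z:=x+iL$, and define $\zeta,\zeta_*$ by $z_{t_0}(\zeta)=z$ and $z_{t_0}(\zeta_*)=i\ell$. Both points are $i+O(K\ell/T)$.

We begin with the drift in (\ref{dlog}). Define a holomorphic function $H$ by
$$H(z_{t_0}(\zeta)):=\log\Psi_0(T\zeta)+t_0\sigma(\zeta)^2/2.$$
Then $H'=\sigma(\zeta)$, $H''=\sigma'(\zeta)/(T+t_0\sigma'(\zeta))$, and $H'''=O(T^{-2})$. Moreover, $\Re H(iL)=L/2$ and $H'(iL)=-i$. By Taylor's formula and (\ref{sigma}),
$$2\Re H(x+iL)=L+\frac{x^2}{\tau T}-\frac{x^2}{2\ell^2}+o(1).$$
On $\mathcal E_N$ we have $\int_0^{t_0}|E_t|^2dt=O(K^2/L)$ and, by (\ref{deriv}), $\int_0^{t_0}S_t'(z_t)\,dt=\log(1+\sigma'(i))+o(1)$. Put
$$\Xi_N:=|1+\sigma'(i)|^{\theta-1}\exp(2\Re m_{t_0}(\zeta_*)).$$
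On $\mathcal E_N$ the bracket of $\Re m(\zeta_*)$ is $O(\log T)$, and hence $\Pp(\Xi_N\ge1/T)\to1$. By (\ref{dlog}), it remains to construct $\phi$ such that
\begin{equation}\label{goal}
2\Re\bigl(m_{t_0}(\zeta)-m_{t_0}(\zeta_*)\bigr)-\gamma\phi(z/\ell)\to0
\end{equation}
in probability, uniformly in $x$.

We write $s:=t_0-t$. For $0\le s\le T^{2/3}$ and the intervals $I$ above, let
$$dW_{t,I}:=-n_I(t)^{-1/2}\sum_{j:X_{t,j}\in I}dB_{t,j},$$
where we use the increments of auxiliary independent Brownian motions while $n_I(t)=0$. By L\'evy's theorem, the $W_{\cdot,I}$ are independent Brownian motions. We extend them to a white noise $\mathcal W$ on $]0,\infty[\times\R$ with
$$\mathcal W(]s_1,s_2]\times I)=|I|^{1/2}(W_{t_0-s_1,I}-W_{t_0-s_2,I})\qquad(0\le s_1<s_2\le T^{2/3}),$$
and define $\phi$ by (\ref{phi-noise}). The two terms in (\ref{goal}) are built from the kernels
$$f_s(a):=\frac1{z_t(\zeta)-a}-\frac1{z_t(\zeta_*)-a},\qquad f_s^0(a):=\frac1{z+is-a}-\frac1{i\ell+is-a}.$$
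We pass from $-\sum_j\int f_s(X_{t,j})\,dB_{t,j}$ to $\pi^{-1/2}\iint f_s^0\,d\mathcal W$ in four steps, and bound the bracket of each error on $\mathcal E_N$.

(a) We drop the times $s>T^{2/3}$. As $|z_t(\zeta)-z_t(\zeta_*)|\le CK\ell$, (\ref{ward}) gives $\sum_j|f_s(X_{t,j})|^2\le CK^2\ell^2s^{-3}$. The bracket is $O(K^2T^{-1/3})$.

(b) For $s\le T^{2/3}$ we drop the particles outside $[-U,U[$. They contribute at most $C\sum_j|iU-X_{t,j}|^{-2}\le C/U$ per unit of time. The bracket is $O(T^{-1/12})$.

(c) For $X_{t,j}\in I$ we replace $f_s(X_{t,j})$ by $f_s^0(a_I)\,(|I|/(\pi n_I(t)))^{1/2}$, where $a_I$ is the center of $I$. We have $z_t(\zeta)=z+is+O(sK\ell/T)$, the analogous formula for $\zeta_*$, and $|I|=L/K$. Together with (\ref{count}), this shows that each of the two fractions in $f_s$ is multiplied by $1+O(1/K)$. The bracket is at most $CK^{-2}\int_0^T(L+s)^{-1}ds=O(K^{-2}\log T)$.

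(d) We have now arrived at $\pi^{-1/2}\sum_I\int_0^{T^{2/3}}f_s^0(a_I)\,\mathcal W(ds\times I)$. Its difference from $\pi^{-1/2}\iint f_s^0\,d\mathcal W$ is Gaussian. The estimates (a)--(c), with the Lebesgue measure in place of the particles, bound the variance by $O(K^{-2}\log T)$.

All four bounds are $O((\log T)^{-3})$. For given $x$, the probability that $\mathcal E_N$ holds and the modulus of (\ref{goal}) exceeds $(\log T)^{-1/2}$ is thus at most $C\exp(-c(\log T)^2)$. This proves the proposition for $\xi$ in a grid of mesh $T^{-3}$. The first two derivatives of $\xi\mapsto\phi(\xi+i\eps)$ have variances $O(\eps^{-4})$. Together with (\ref{flat}), this shows that the expression in the proposition is Lipschitz in $\xi$ with constant $T^2$, with probability tending to $1$. The claim follows.
\end{proof}

\section{A law of large numbers}

We now pass from the height $L$ at time $t_0$ to bounded heights at times close to $T$. Let $\mathcal G_N\in\F_{t_0}$ be the event that
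\begin{equation}\label{good}
|S_{t_0}(x+iy)+i|\le5K/L\qquad(|x|\le2K\ell,\ L/2\le y\le2L).
\end{equation}
By (\ref{flat}), $\Pp(\mathcal G_N)\to1$. On $\mathcal G_N$ we have, for $|x|\le2K\ell$ and all $y\in\R$,
\begin{equation}\label{vertical}
|\Psi_{t_0}(x+iy)|\le CA(x)\exp\Bigl(\frac{y^2}{2(L+1)}-\frac{(|y|-L)^2}{16L}\Bigr).
\end{equation}
To see this, let $h(y):=\log|\Psi_{t_0}(x+iy)|-y^2/(2(L+1))$ for $y>0$. Then $h(L)\le\log A(x)+1/2$, and $h'(y)=(L-y)/L+O(K/L)$ on $[L/2,2L]$. By (\ref{ward}), $h'(y)/y$ is decreasing. Hence $h'\ge0$ on $]0,L/2]$, and $h'(y)\le-y/(3L)$ for $y\ge2L$. Integration gives (\ref{vertical}).

Let $\rho$ be the probability measure on $]-1,1[$ with density proportional to $(1-\eta^2)^{\theta-1}$, and let
$$J(r):=\int e^{2r\eta}\,\rho(d\eta).$$
This is a Bessel function of rank one. The next lemma identifies $\rho$ as the local power spectrum of the characteristic polynomial.

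\begin{lemma}\label{mean}
There is a constant $C_\theta>0$ such that, for fixed $r\in\R$,
$$\E\bigl(|\Psi_{T-s}(x+ir)|^2\mid\F_{t_0}\bigr)=C_\theta L^\theta A(x)^2e^{-s}\bigl(J(r)+o(1)\bigr),$$
uniformly on $\mathcal G_N$ and for $|x|\le K\ell$, $0\le s\le K$.
\end{lemma}

\begin{proof}
We use Lemma \ref{duality} with $m=2$, start in $(|r|,-|r|)$, and the time $u:=L-s$. Here $(Y_1+Y_2)/\sqrt2$ is a Brownian motion, and $(Y_1-Y_2)/\sqrt2$ is an independent classical Bessel process of dimension $2\theta+1$. With some $c_\theta>0$, the expectation thus equals
\begin{align*}
\frac{c_\theta}{u^{1+\theta}}\iint_{y_1\ge y_2}&\Psi_{t_0}(x+iy_1)\Psi_{t_0}(x+iy_2)\,e^{-(y_1^2+y_2^2+2r^2)/(2u)}\\
&\times(y_1-y_2)^{2\theta}J\Bigl(\frac{r(y_1-y_2)}{2u}\Bigr)\,dy_1dy_2.
\end{align*}
In each quadrant we substitute $|y_k|=L+v_k\sqrt L$, and we divide by $L^\theta A(x)^2e^{-s}$. Since
$$\frac{y_k^2}2\Bigl(\frac1u-\frac1L\Bigr)\ge\frac{sy_k^2}{2L^2}\ge\frac s2-|v_k|,$$
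(\ref{vertical}) bounds the new integrand by $C\prod_k\exp(C|v_k|-v_k^2/16)$.

If $y_1$ and $y_2$ have the same sign, then $(y_1-y_2)/L\to0$, and the integrand tends to $0$. Let $y_1>0>y_2$. For fixed $v$, (\ref{good}) and $K/\sqrt L\to0$ give
\begin{align*}
\Psi_{t_0}\bigl(x+i(L+v\sqrt L)\bigr)&=\Psi_{t_0}(x+iL)\,e^{v\sqrt L}(1+o(1)),\\
(L+v\sqrt L)^2/(2u)&=L/2+v\sqrt L+v^2/2+s/2+o(1).
\end{align*}
As $\Psi_{t_0}(\bar z)=\overline{\Psi_{t_0}(z)}$, the integrand tends to $c_\theta4^\theta J(r)e^{-(v_1^2+v_2^2)/2}$. Dominated convergence now yields the lemma with $C_\theta=2\pi4^\theta c_\theta$.
\end{proof}

\begin{lemma}\label{variance}
Fix $r\in\R$, and let $0\le s\le K$. Let $f$ be an $\F_{t_0}$-measurable, a.s.\ bounded function with support in $[-K\ell,K\ell]$. Then, on $\mathcal G_N$,
$$\Var\Bigl(\int f(x)|\Psi_{T-s}(x+ir)|^2dx\Bigm|\F_{t_0}\Bigr)\le CL^{15}\int|f|^2A^4\,dx.$$
\end{lemma}

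\begin{proof}
In this proof, $\E$ is conditional on $\F_{t_0}$. For $t_0\le t\le T-s$, let $Q_t$ be the conditional expectation of the integral given $\F_t$. By Lemma \ref{duality},
$$Q_t=\mathbf E\int f(x)\Psi_t(x+iY_1)\Psi_t(x+iY_2)\,dx,$$
where $Y=(Y_1,Y_2)$ is the dual process at time $T-s-t$ with start in $(|r|,-|r|)$. The martingale $Q_t$ is a polynomial in $X_t$. Hence the variance equals $\theta\int_{t_0}^{T-s}\E\sum_j|\partial_jQ_t|^2dt$, where $\partial_j$ is the derivative in the $j$-th particle.

The derivative $\partial_jQ_t$ is a sum of two terms of the same kind. To estimate one of them, fix $y_1\ne0$ and $y_2$, and put
$$h_0(x):=f(x)\Psi_t(x+iy_1)\Psi_t(x+iy_2),\qquad h_1(x):=f(x)\Psi_t'(x+iy_1)\Psi_t(x+iy_2).$$
The convolution with $1/(x-2iy_1)$ has norm $2\pi$ on $L^2(\R)$. Thus, by (\ref{bezout}),
\begin{align}\label{hilbert}
\sum_j\Bigl|\int\frac{h_0(x)\,dx}{x+iy_1-X_{t,j}}\Bigr|^2&=\iint\frac{h_1(x)\overline{h_0(x')}-h_0(x)\overline{h_1(x')}}{x'-x-2iy_1}\,dx\,dx'\\
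&\le4\pi\|h_0\|_{L^2}\|h_1\|_{L^2}.\notag
\end{align}
Let $v:=T-t+1\in[1,L+1]$. By (\ref{vertical}) and Corollary \ref{majorant},
$$\bigl(\E|\Psi_t(x+iy)|^4\bigr)^{1/4}\le CL^2A(x)e^{y^2/(2v)}\qquad(|x|\le2K\ell).$$
By (\ref{good}), $A$ varies by a bounded factor on unit intervals. Cauchy's formula on a circle of radius $1/(1+|y|)$ thus gives the same bound for $\Psi_t'$ and $|x|\le K\ell$, with the additional factor $1+|y|$. The expectation of (\ref{hilbert}) is therefore at most $CL^8(1+|y_1|)e^{\|y\|^2/v}\int|f|^2A^4dx$. By Minkowski's inequality,
$$\Bigl(\E\sum_j|\partial_jQ_t|^2\Bigr)^{1/2}\le CL^4\Bigl(\int|f|^2A^4dx\Bigr)^{1/2}\,\mathbf E\bigl((1+\|Y\|)e^{\|Y\|^2/(2v)}\bigr).$$
We have $(1+\|y\|)e^{\|y\|^2/(2v)}\le CLe^{\|y\|^2/(2v-1)}$ and $T-s-t\le v-1$. By (\ref{laplace}), the last expectation is at most $CL^3$. Squaring and integrating over $t$ completes the proof.
\end{proof}

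The factor $L^{15}$ is crude, but it is only a power of $\log T$. By Lemma \ref{chaos}(3) this is good enough even for $\beta=1$. We define the $\F_{t_0}$-measurable quantities $Z_N>0$ and $d_N$ by
$$Z_N^2:=\frac{C_\theta L^\theta\ell\,\Xi_N}{c_\eps\eps^\theta},\qquad d_N(\xi):=\frac{C_\theta L^\theta\ell}{Z_N^2}A(\ell\xi)^2e^{-\ell^2\xi^2/(\tau T)}\,\mathbf 1_{[-K,K]}(\xi).$$
Proposition \ref{coupling} states that, in probability and uniformly on $[-K,K]$,
\begin{equation}\label{dN}
d_N(\xi)=(1+o(1))\,e^{-\xi^2/2}D_\eps(\xi).
\end{equation}
For $a>0$ put
$$\Omega_{N,a}:=\mathcal G_N\cap\{Z_N^2\ge1/T\}\cap\Bigl\{\int e^{\xi^2/4}d_N\,d\xi\le a\Bigr\}\in\F_{t_0},$$
and let $\E_a$ be the expectation restricted to $\Omega_{N,a}$. By Lemma \ref{chaos}(1),
\begin{equation}\label{Omega}
\lim_{a\to\infty}\liminf_{N\to\infty}\Pp(\Omega_{N,a})=1.
\end{equation}

\begin{proposition}\label{LLN}
Fix $a,\lambda>0$ and $r\in\R$. For deterministic measurable functions $f_N$ with $|f_N(\xi)|\le e^{\lambda|\xi|}$, let
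$$I_N(s):=Z_N^{-2}\int_\R f_N(x/\ell)\,|\psi_{T-s}(x+ir)|^2\,dx.$$
Then $\E_a|I_N(s)|\le Ce^{-s}$ for all $s\in[0,K]$. Moreover, for each fixed $s\ge0$,
$$\E_a\Bigl|I_N(s)-e^{-s}J(r)\int f_Nd_N\,d\xi\Bigr|\longrightarrow0.$$
\end{proposition}

\begin{proof}
By Lemma \ref{tail}, the range $|x|>K\ell$ contributes at most $CT^6e^{-cK^2}e^{-s}$, which is negligible. For $|x|\le K\ell$ we have
$$|\psi_{T-s}(x+ir)|^2=(1+o(1))\,e^{-x^2/(\tau T)}|\Psi_{T-s}(x+ir)|^2$$
with a deterministic, uniform $o(1)$. Lemma \ref{mean} now gives the first claim.

For the second claim we split $[-K,K]$ according to whether $d_N>\ell L^{-20}$ or not. We have $\ell L^{-20}=\eps^{-1}L^{-19}$ and $\log L=o(|\log\eps|^{1/4})$. By (\ref{dN}) and Lemma \ref{chaos}(3), the integral of $e^{\lambda|\xi|}d_N$ over $\{d_N>\ell L^{-20}\}$ thus tends to $0$ in probability. It is bounded on $\Omega_{N,a}$. By Lemma \ref{mean}, this set is therefore negligible in both terms.

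The contribution of the remaining set to $I_N(s)$ has the correct conditional mean up to $o(1)$, again by Lemma \ref{mean}. By Lemma \ref{variance}, its conditional variance on $\Omega_{N,a}$ is at most
$$CL^{15}\ell^{-1}\int_{\{d_N\le\ell L^{-20}\}}e^{2\lambda|\xi|}d_N^2\,d\xi\le CL^{-5}.$$
This completes the proof.
\end{proof}

\section{Proof of the limit theorem}

For $t=T-s$ with $0\le s\le K$, and $t'=\tau T-s$ as before, define
$$F_t(z):=\sqrt{2\pi\tau T}\,e^{z^2/(2\tau T)}\,\bigl(e^{t'\partial^2/2}\Psi_t\bigr)(z).$$
The heat kernel gives
\begin{equation}\label{F}
F_t(z)=k_t(z)\int_\R\psi_t(x)e^{xz/t'}dx,\qquad k_t(z):=\sqrt{\frac{\tau T}{t'}}\exp\Bigl(-\frac{z^2s}{2\tau Tt'}\Bigr).
\end{equation}
On the other hand, undoing the change of frame, we find a constant $C_N'>0$ with
\begin{equation}\label{back}
F_t(z)=C_N'\,e^{z^2/(2\tau T)-\kappa z}\,\bigl(e^{(t/T+\tau-1)\partial^2/2}P_{t/T}\bigr)\bigl(\sqrt N\,\Re u_N+z/\sqrt T\bigr).
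\end{equation}
Hence $F_t(z)$ is a linear combination, with coefficients independent of $t$, of the martingales in (\ref{mart}). We evaluate it at the points
$$z_\pm(w):=\tau T(\pm i\omega+w/\ell).$$
Note that $\overline{F_t(z_+(w))}=F_t(z_-(\bar w))$. Uniformly for $s\le K$ and bounded $w$,
\begin{equation}\label{k}
k_t(z_\pm(w))=(1+o(1))e^{\omega^2s/2},\qquad z_\pm(w)/t'=\pm i\omega+O(1/\ell).
\end{equation}
We put
$$v_N:=\frac{4\pi\theta}{1-\omega^2}\int_{|\omega|}^1\eta\,\rho(d\eta).$$
These numbers converge to a positive limit.

\begin{lemma}\label{bracket}
Fix $a>0$. For $w,w'\in\C$, let $\Lambda_N^\pm$ be the bracket of $Z_N^{-1}F(z_+(w))$ and $Z_N^{-1}\overline{F(z_\pm(w'))}$ over the time interval $[T-K,T]$. Then $\E_a|\Lambda_N^\pm|\le C$ uniformly for bounded $w,w'$, and
$$\E_a\Bigl|\Lambda_N^+-v_N\int e^{(w+\bar w')\xi}d_N\,d\xi\Bigr|\to0.$$
If $b\ne0$, then $\E_a|\Lambda_N^-|\to0$.
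\end{lemma}

\begin{proof}
Let $z:=z_+(w)$, $z':=z_\pm(w')$, and $t=T-s$. Consider the Schwartz functions $h(x):=\psi_t(x)e^{xz/t'}$ and $f(x):=\psi_t(x)e^{xz'/t'}$. By (\ref{SPDE}), (\ref{bezout}), and (\ref{F}), the time derivative of the bracket is
$$\theta\,\frac{k_t(z)\overline{k_t(z')}}{Z_N^2}\iint\frac{(S_th)(x)\overline{f(x')}-h(x)\overline{(S_tf)(x')}}{x'-x}\,dx\,dx'.$$
By (\ref{k}),
$$S_th=h'+\frac{x-z}{t'}h=h'-i\omega h+O\Bigl(\frac{1+|x|/\ell}\ell\Bigr)|h|,$$
and the same holds for $f$ with $\pm\omega$ in place of $\omega$. We split the double integral into two principal values. Let $\hat h(\eta):=(2\pi)^{-1/2}\int h(x)e^{-i\eta x}dx$. The kernel $1/(x'-x)$ acts as the Fourier multiplier $-i\pi\sgn\eta$. Therefore the derivative of the bracket equals
\begin{equation}\label{rate}
\pi\theta\,k_t(z)\overline{k_t(z')}\,\Bigl(\Gamma_s\bigl((2\eta-\omega\mp\omega)\sgn\eta\bigr)+\mathcal R_s\Bigr),\qquad\Gamma_s(\varphi):=Z_N^{-2}\int\varphi\,\hat h\,\overline{\hat f}\,d\eta,
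\end{equation}
where $|\mathcal R_s|\le C\ell^{-1}Z_N^{-2}\int e^{C|x|/\ell}\psi_t(x)^2dx$. By Proposition \ref{LLN}, $\E_a|\mathcal R_s|\le Ce^{-s}/\ell$.

For $r\in\R$, Plancherel's theorem on the line $\R+ir$ gives
\begin{equation}\label{plancherel}
\Gamma_s(e^{-2r\eta})=e^{ir(z-\bar z')/t'}\,Z_N^{-2}\int e^{x(z+\bar z')/t'}|\psi_t(x+ir)|^2dx.
\end{equation}
The same formula holds for the pairs $(h,h)$ and $(f,f)$. We use it with $r=\pm1$ for these pairs, together with $2|\hat h\hat f|\le|\hat h|^2+|\hat f|^2$, (\ref{k}), and Proposition \ref{LLN}. This shows that the modulus of (\ref{rate}) has $\E_a$-expectation at most $Ce^{-(1-\omega^2)s}$ for $s\le K$. The bound on $\Lambda_N^\pm$ follows. By dominated convergence, it now suffices to study (\ref{rate}) for fixed $s$.

We claim that for $\varphi(\eta)=e^{-2r\eta}$, with errors whose modulus has $\E_a$-expectation $o(1)$,
\begin{equation}\label{spectrum}
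\Gamma_s(\varphi)\approx\begin{cases}\displaystyle e^{-s}\int\varphi(\eta+\omega)\,\rho(d\eta)\int e^{(w+\bar w')\xi}d_N\,d\xi&\text{for the sign }+,\\[2mm]0&\text{for the sign }-\text{ and }b\ne0.\end{cases}
\end{equation}
For the sign $+$, this follows directly from (\ref{plancherel}) and Proposition \ref{LLN}. For the sign $-$, we obtain instead a bounded multiple of $\int e^{\lambda_N\xi}d_N\,d\xi$, where $\Re\lambda_N$ is bounded and $|\lambda_N|\ge c\ell$. By (\ref{good}), $|d_N'|\le C(\ell K/L)\,d_N$ on $]-K,K[$. On $\Omega_{N,a}$, both $\int|e^{\lambda_N\xi}d_N'|\,d\xi$ and $\sup|e^{\lambda_N\xi}|d_N$ are thus $O(\ell K/L)$. Integration by parts shows that $\int e^{\lambda_N\xi}d_N\,d\xi=O(K/L)$, as claimed.

We next extend (\ref{spectrum}) to $\varphi(\eta)=|\eta|$ and $\varphi(\eta)=\sgn\eta$. For $\delta>0$ there are finite linear combinations $\varphi_1,\varphi_2$ of real exponentials such that
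$$|\varphi-\varphi_1|\le\varphi_2\ \text{ on }\R,\qquad\int\varphi_2(\eta\pm\omega)\,\rho(d\eta)\le\delta\ \text{ for large }N.$$
Indeed, as $\rho$ has no atoms, the Weierstrass theorem provides such functions with the first inequality on $[-3,3]$. One then adds $e^{-5n/2}\cosh(n\eta)$ to $\varphi_2$, with $n$ large. Now (\ref{spectrum}) holds for $\varphi_1$. Moreover,
$$\limsup_N\E_a|\Gamma_s(\varphi-\varphi_1)|\le\limsup_N\E_a\Bigl(Z_N^{-2}\int\varphi_2\,(|\hat h|^2+|\hat f|^2)\,d\eta\Bigr)\le C\delta$$
by (\ref{plancherel}) for the pairs $(h,h)$, $(f,f)$ and Proposition \ref{LLN}. This gives the extension.

Finally, as $\rho$ is even, $\int2\eta\sgn(\eta+\omega)\,\rho(d\eta)=4\int_{|\omega|}^1\eta\,\rho(d\eta)$. We insert (\ref{spectrum}) and (\ref{k}) into (\ref{rate}) and integrate $e^{-(1-\omega^2)s}$ over $s$. This yields the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
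Consider the entire functions
$$\Phi^{(N)}(w):=v_N^{-1/2}Z_N^{-1}F_T(z_+(w)).$$
We have $z_+(w)/\sqrt T=i\tau b\sqrt N+\alpha_Nw$ and $\kappa\sqrt T=g_N\sqrt N$. By (\ref{back}), $\Phi^{(N)}(\alpha w/\alpha_N)$ is the function in the theorem for a suitable $R_N>0$. As $\alpha_N\to\alpha$, it suffices to prove the convergence of $\Phi^{(N)}$.

By (\ref{F}), (\ref{k}), and Lemma \ref{tail}, locally uniformly in $w$,
\begin{equation}\label{start}
\E_a\bigl|Z_N^{-1}F_{T-K}(z_+(w))\bigr|^2\le CT^6e^{-(1-\omega^2)K}\longrightarrow0.
\end{equation}
Together with Lemma \ref{bracket}, this shows that $\E_a|\Phi^{(N)}(w)|^2$ is locally bounded in $w$, uniformly in $N$. By (\ref{Omega}), the mean value inequality, and Montel's theorem, the sequence $\Phi^{(N)}$ is tight.

To identify the limit, fix $w_1,\ldots,w_n$ and $\lambda_1,\ldots,\lambda_n\in\C$. For $T-K\le t\le T$ put
$$U_t:=v_N^{-1/2}Z_N^{-1}\,\Re\sum_{j=1}^n\lambda_j\bigl(F_t(z_+(w_j))-F_{T-K}(z_+(w_j))\bigr).$$
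With $f(\xi):=\sum_j\lambda_je^{w_j\xi}$, let $\varphi:=|f|^2/2$ for $b\ne0$, and $\varphi:=(\Re f)^2$ for $b=0$. In the latter case we have $z_-=z_+$. In both cases, Lemma \ref{bracket} and (\ref{Omega}) show that
$$\langle U\rangle_T-\Sigma_N\to0\ \text{ in probability},\qquad\Sigma_N:=\int\varphi\,d_N\,d\xi.$$
The variable $\Sigma_N\ge0$ is $\F_{t_0}$-measurable, and $t_0\le T-K$. Hence the process $\exp(iU_t+(\langle U\rangle_t-\Sigma_N)/2)$, stopped when $\langle U\rangle_t=\Sigma_N+1$, is a bounded martingale. This implies
$$\E e^{iU_T}-\E e^{-\Sigma_N/2}\to0.$$
By (\ref{dN}) and Lemma \ref{chaos}, $\Sigma_N$ converges in distribution to $\int\varphi\,e^{-\xi^2/2}d\mu$. With (\ref{start}) we conclude that
$$\E\exp\Bigl(i\,\Re\sum_j\lambda_j\Phi^{(N)}(w_j)\Bigr)\longrightarrow\E\exp\Bigl(-\frac12\int\varphi\,e^{-\xi^2/2}\,d\mu\Bigr).$$
The right hand side is the corresponding characteristic function of $\Phi_\beta$ for $b\ne0$, and of $\Phi_\beta^\R$ for $b=0$. This proves the convergence of the functions. As the limits a.s.\ do not vanish identically, the convergence of the zeros follows from the theorem of Hurwitz.
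\end{proof}

\begin{remark}
The essential use of $\beta\ge1$ is in Theorem \ref{GMC} and Lemma \ref{chaos}, which ensure that the mass of $d_N$ is spread over many microscopic windows. For $\beta<1$, and so for the Gaussian orthogonal ensemble, we expect that a few windows dominate, and that $W$ has to be replaced by a stable noise of index $2\sqrt\beta$ whose intensity is the critical chaos. We have no proof of this.
\end{remark}

\begin{thebibliography}{DRSV2}

\bibitem[As]{As} T. Assiotis, On the heat flow conjecture for random matrices. arXiv:2608.05185.

\bibitem[AN]{AN} C. Atherfold, J. Najnudel, The Fourier coefficients of the critical holomorphic multiplicative chaos. Preprint, 2025.

\bibitem[Be]{Be} N. Berestycki, An elementary approach to Gaussian multiplicative chaos. Electron. Commun. Probab. 22 (2017).

\bibitem[BWW]{BWW} N. Berestycki, C. Webb, M.D. Wong, Random Hermitian matrices and Gaussian multiplicative chaos. Probab. Theory Related Fields 172 (2018).

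\bibitem[Bi]{Bi} P. Biane, On the free convolution with a semi-circular distribution. Indiana Univ. Math. J. 46 (1997).

\bibitem[BF]{BF} P. Bourgade, H. Falconet, Liouville quantum gravity from random matrix dynamics. arXiv:2206.03029.

\bibitem[De]{De} P. Desrosiers, Duality in random matrix ensembles for all $\beta$. Nuclear Phys. B 817 (2009).

\bibitem[DG]{DG} P. Diaconis, A. Gamburd, Random matrices, magic squares and matching polynomials. Electron. J. Combin. 11 (2004).

\bibitem[DRSV1]{DRSV1} B. Duplantier, R. Rhodes, S. Sheffield, V. Vargas, Critical Gaussian multiplicative chaos: convergence of the derivative martingale. Ann. Probab. 42 (2014).

\bibitem[DRSV2]{DRSV2} B. Duplantier, R. Rhodes, S. Sheffield, V. Vargas, Renormalization of critical Gaussian multiplicative chaos and KPZ relation. Comm. Math. Phys. 330 (2014).

\bibitem[Fe]{Fe} N.D. Feldheim, Zeroes of Gaussian analytic functions with translation-invariant distribution. Israel J. Math. 195 (2013).

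\bibitem[FG]{FG} P.J. Forrester, A. Gamburd, Counting formulas associated with some random matrix averages. J. Combin. Theory Ser. A 113 (2006).

\bibitem[HH]{HH} B.C. Hall, C.-W. Ho, The heat flow conjecture for random matrices. arXiv:2202.09660. (Numbers refer to the version with this title.)

\bibitem[HHJK1]{HHJK1} B.C. Hall, C.-W. Ho, J. Jalowy, Z. Kabluchko, Zeros of random polynomials undergoing the heat flow. arXiv:2308.11685.

\bibitem[HHJK2]{HHJK2} B.C. Hall, C.-W. Ho, J. Jalowy, Z. Kabluchko, The heat flow, GAF, and $SL(2;\R)$. arXiv:2304.06665.

\bibitem[HV]{HV} B.C. Hall, T. Vu, Heat flow on polynomials: a proof of the heat flow conjecture and universality. arXiv:2612.39626.

\bibitem[Ha]{Ha} A.J. Harper, Moments of random multiplicative functions, I: low moments, better than squareroot cancellation, and critical multiplicative chaos. Forum Math. Pi 8 (2020).

\bibitem[HZ]{HZ} C.-W. Ho, P. Zhong, Brown measures of free circular and multiplicative Brownian motions with self-adjoint and unitary initial conditions. J. Eur. Math. Soc. 25 (2023).

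\bibitem[HKPV]{HKPV} J.B. Hough, M. Krishnapur, Y. Peres, B. Vir\'ag, Zeros of Gaussian Analytic Functions and Determinantal Point Processes. Amer. Math. Soc., 2009.

\bibitem[HL]{HL} J. Huang, B. Landon, Rigidity and a mesoscopic central limit theorem for Dyson Brownian motion for general $\beta$ and potentials. Probab. Theory Related Fields 175 (2019).

\bibitem[Ja]{Ja} J. Jalowy, Heat flow and repeated differentiation of polynomials with i.i.d.\ roots. arXiv:2609.24867.

\bibitem[JS]{JS} J. Junnila, E. Saksman, The uniqueness of the Gaussian multiplicative chaos revisited. arXiv:1506.05099. Published as: Uniqueness of critical Gaussian chaos. Electron. J. Probab. 22 (2017).

\bibitem[JSW]{JSW} J. Junnila, E. Saksman, C. Webb, Decompositions of log-correlated fields with applications. Ann. Appl. Probab. 29 (2019).

\bibitem[KVW]{KVW} M. Kornyik, M. Voit, J.H.C. Woerner, Some martingales associated with multivariate Bessel processes. Acta Math. Hungar. 163 (2021). (Numbers refer to the arXiv version of 2019.)

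\bibitem[La1]{La1} H. Lacoin, Convergence in law for complex Gaussian multiplicative chaos in phase III. arXiv:2011.08033.

\bibitem[La2]{La2} H. Lacoin, Convergence for complex Gaussian multiplicative chaos on phase boundaries. arXiv:2301.05274.

\bibitem[LRV]{LRV} H. Lacoin, R. Rhodes, V. Vargas, Complex Gaussian multiplicative chaos. Comm. Math. Phys. 337 (2015).

\bibitem[LP]{LP} G. Lambert, E. Paquette, Strong approximation of Gaussian $\beta$ ensemble characteristic polynomials: the hyperbolic regime. Ann. Appl. Probab. 33 (2023).

\bibitem[NPS]{NPS} J. Najnudel, E. Paquette, N. Simm, Secular coefficients and the holomorphic multiplicative chaos. Ann. Probab. 51 (2023).

\bibitem[NPSV]{NPSV} J. Najnudel, E. Paquette, N. Simm, T. Vu, The Fourier coefficients of the holomorphic multiplicative chaos in the limit of large frequency. Preprint, 2025.

\bibitem[Po]{Po} E. Powell, Critical Gaussian multiplicative chaos: a review. arXiv:2006.13767.

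\end{thebibliography}

\end{document}
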